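# The Price of Resilience for Medians in Wasserstein Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how closely a Lipschitz resilient aggregator, in the sense studied by Bonnet-Weill, Tacchi-Bénard and Zaupa, can approach a genuine Wasserstein median. For measures on the unit ball of $\mathbb R^d$ with $d\ge2$, we prove that the best $W_q$-resilience constant compatible with an error $\delta$ in the $W_1$-median problem is of order $d\,\delta^{1/q-2}$ for every $q\in[1,2]$, up to universal factors. The lower bound holds for all aggregation rules. It is attained by smoothing the Brenier map of a quadratically regularized median with Gaussian anchor. We finally show that for $p>1$, no resilient aggregator solves the $W_p$-median problem to arbitrary accuracy, and that the smallest achievable error is of order $1-1/p$.

## 1 Introduction

A rule that merges many probability distributions into one faces two competing demands. Its output should represent the inputs, and no small group of inputs should be able to dictate it. Wasserstein barycenters [AC11] meet only the first. Wasserstein medians, studied in [CCE24] for $W_1$ and in [YSG25] for $W_2$, cannot be sent to infinity by a minority. This protection is coarse, however. When two inputs have equal weights, an arbitrarily light third one decides which of them is returned.

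Lipschitz resilience [AGHV24] excludes such pivotal inputs, by requiring that a coalition move the output at most in proportion to its weight. Bonnet-Weill, Tacchi-Bénard and Zaupa [BTZ26] brought this notion to Wasserstein spaces through two aggregators, both of which penalize the squared $W_2$-distance to an anchor. The first, QrWm, solves the $W_1$-median problem ever more accurately as the penalty weakens, but the resilience they prove for it in $W_2$ is only $1/5$-Hölder. The second, QrLWm, is Lipschitz resilient in $W_2$, but it approximates a linearized problem which depends on the anchor.

In a Hilbert space one need not choose between these properties, since the quadratically regularized geometric median achieves an error $\delta$ with Lipschitz constant $1/\delta$. We ask whether any aggregator of measures has both, and at what cost.

**Definition** (Price of resilience). We denote by $\mathrm R_q(d,\delta)$ the infimum of the constants $K$ for which some aggregator of measures on the unit ball of $\mathbb R^d$ is $K$-Lipschitz resilient in $W_q$ and always minimizes $\sum_i\lambda_iW_1(\nu_i,\cdot)$ up to an additive error $\delta$.

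Trade-offs between accuracy and stability have been studied for statistical estimators [CLB26, IKMS26] and for combinatorial algorithms [KY23]. For soft-max functions on $N$ alternatives, the rate $\log N/\delta$ of [EMMZ20] is the analogue of our result for $q=1$. In Wasserstein spaces, exact barycenters are Hölder stable under changes of the population when some inputs are regular [CDM24], and entropic barycenters satisfy further stability estimates [Chi23]. These two results concern specific aggregators, and do not say what an arbitrary rule can achieve.

Our upper bound is closest to recent estimates of Brenier maps by Fenchel gaps, due to Mérigot [Mér26] and extended by Ford [For26] and Ruan [Rua26]. For bounded and compactly supported source densities, the gap controls the square of the $L^1$-error, but only the fourth power of the $L^2$-error. This leads to Hölder resilience in $W_2$. We prove a Gaussian version of the $L^1$-estimate with constant $d$, and show that the gap controls the *square* of the $L^2$-error once the maps are smoothed.

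**Contribution.** Our results hold in every dimension $d\geq2$.

⋄ We construct a smoothed version of QrWm which is both arbitrarily accurate and Lipschitz resilient in $W_2$. An averaged variant is Lipschitz resilient even in $W_\infty$ (Section 3).

⋄ We prove that the smoothed aggregator is optimal among all rules. For $q\in[1,2]$ and $\delta\le\delta_0$,
$$c\cdot d\,\delta^{1/q-2}\le \mathrm R_q(d,\delta)\le 8\cdot d\,\delta^{1/q-2},$$
where $c,\delta_0>0$ are universal. The price is thus $d/\delta$ in $W_1$ and $d/\delta^{3/2}$ in $W_2$ (Section 4).

⋄ We show that the corresponding price is infinite for $W_p$-medians with $p>1$. Below an error of order $1-1/p$, every rule has pivotal inputs of arbitrarily small weight. Lipschitz resilience remains possible if one also accepts a factor $4^{1-1/p}$ in the objective (Section 5).

## 2 Preliminaries and first observations

In this section, we fix the notation and make precise the two requirements placed on aggregators.

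### 2.1 Optimal transport from a Gaussian anchor

Let $B$ be the closed Euclidean unit ball of $\mathbb R^d$, and $\mathcal P(B)$ the compact set of probability measures on it. A functional is *flatly convex* if it is convex along the segments $(1-t)\mu_0+t\mu_1$. For $\nu\in\mathcal P(B)$ and $p\in[1,\infty)$, the functional $W_p^p(\nu,\cdot)$ is flatly convex. By the gluing lemma, it is also $p2^{p-1}$-Lipschitz on $(\mathcal P(B),W_1)$. We refer to [San15] for background.

Our anchor is $\gamma:=\mathcal N(0,\mathrm{Id}/d)$, whose second moment equals $1$. If $f$ is smooth with bounded Hessian, integration by parts gives
$$\int\Delta f\,\mathrm d\gamma=d\int\langle x,\nabla f(x)\rangle\,\mathrm d\gamma(x).\tag{2.1}$$
Let $\mathcal C$ be the set of convex $1$-Lipschitz functions on $\mathbb R^d$. We use the following case of the theorem of Brenier and McCann [Bre91, McC95].

**Theorem 2.1** (Brenier maps). *For each $\mu\in\mathcal P(B)$, there is a unique $\varphi_\mu\in\mathcal C$ with $\varphi_\mu(0)=0$ and $(\nabla\varphi_\mu)_\sharp\gamma=\mu$. The map $\nabla\varphi_\mu$ is optimal for $W_2(\gamma,\mu)$.*

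If $\mu_k\to\mu$ in $\mathcal P(B)$, then $\varphi_{\mu_k}\to\varphi_\mu$ locally uniformly. Indeed, the potentials are relatively compact by the Arzelà–Ascoli theorem, their gradients converge almost everywhere along any convergent subsequence, and uniqueness identifies the limit.

**Definition 2.2** (Fenchel gaps). For a finite convex function $f$ with conjugate $f^*$, we set
$$G_f(x,y):=f(x)+f^*(y)-\langle x,y\rangle=\sup_{h\in\mathbb R^d}\big\{f(x)+\langle y,h\rangle-f(x+h)\big\}\in[0,\infty].\tag{2.2}$$
For two such functions, we let
$$\mathcal D(f_0,f_1):=\int G_{f_0}(x,\nabla f_1(x))\,\mathrm d\gamma(x),\qquad \mathcal S(f_0,f_1):=\mathcal D(f_0,f_1)+\mathcal D(f_1,f_0).$$

### 2.2 Accurate and resilient aggregators

A *profile* consists of weights $\lambda_1,\dots,\lambda_n\geq0$ summing to $1$ and of inputs $\boldsymbol\nu\in\mathcal P(B)^n$, where $n$ is arbitrary. Its $W_p$-median objective, and its mismatch with other inputs $\boldsymbol\sigma$, are
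$$\mathcal J_p(\mu):=\sum_{i=1}^n\lambda_iW_p(\nu_i,\mu),\qquad \mathrm{CmD}_{\boldsymbol\lambda}(\boldsymbol\nu,\boldsymbol\sigma):=\sum_{i\,:\,\nu_i\ne\sigma_i}\lambda_i.$$

**Definition 2.3** (Accuracy and resilience). An *aggregator* is any map assigning a measure $\mathrm F^{\boldsymbol\lambda}(\boldsymbol\nu)\in\mathcal P(B)$ to each profile.

(i) It is *$\delta$-accurate for the $W_p$-median* if $\mathcal J_p(\mathrm F^{\boldsymbol\lambda}(\boldsymbol\nu))\le\min\mathcal J_p+\delta$ for every profile.

(ii) It is *$K$-Lipschitz resilient in $W_q$* if, for all $n,\boldsymbol\lambda,\boldsymbol\nu,\boldsymbol\sigma$,
$$W_q\big(\mathrm F^{\boldsymbol\lambda}(\boldsymbol\nu),\mathrm F^{\boldsymbol\lambda}(\boldsymbol\sigma)\big)\le K\cdot\mathrm{CmD}_{\boldsymbol\lambda}(\boldsymbol\nu,\boldsymbol\sigma).$$

(iii) It is *resilient* if $W_1(\mathrm F^{\boldsymbol\lambda}(\boldsymbol\nu),\mathrm F^{\boldsymbol\lambda}(\boldsymbol\sigma))$ tends to $0$ with the mismatch, uniformly over profiles.

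Property (iii) is weaker than Hölder or Lipschitz resilience in any $W_q$.

**Remark 2.4** (On the setting). A Lipschitz resilient aggregator has bounded range, so accuracy can only be required of bounded inputs. Restricting the outputs to $B$ loses nothing, because the projection onto $B$ increases no Wasserstein distance. We neither assume nor claim the further axioms placed on aggregators in [BTZ26], such as monotonicity.

**Example 2.5** (Hilbert spaces and the real line). For points $x_i$ in the unit ball of a Hilbert space, the minimizer of $\delta\|y\|^2+\sum_i\lambda_i\|y-x_i\|$ is $\delta$-accurate. It is $(1/\delta)$-Lipschitz resilient by [BTZ26, Section 3.2]. On the line, $W_1$ is the $L^1$-distance between quantile functions. Applying this rule to the quantiles of the inputs, level by level, therefore gives $\mathrm R_q(1,\delta)\le1/\delta$ for all $q\in[1,\infty]$.

## 3 Smoothed quadratically regularized medians

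In this section, we construct the aggregator that achieves the upper bound. For $\eta\in(0,1]$, consider the Ornstein–Uhlenbeck operator
$$P_\eta f(x):=\int f(x\cos\eta+\xi\sin\eta)\,\mathrm d\gamma(\xi).$$
It preserves $\gamma$-integrals, is a contraction on $L^1(\gamma)$, and converges strongly to the identity on that space as $\eta\to0$. We call $V:\mathcal P(B)\to\mathbb R$ *admissible* if it is flatly convex and $1$-Lipschitz for $W_1$.

**Definition 3.1** (Smoothed quadratically regularized median). Fix $\delta\in(0,1]$, and set $L:=4/\delta$ and $\eta_\delta:=\delta/(2\sqrt d)$. For an admissible $V$, let $\mu_V$ be the minimizer over $\mathcal P(B)$ of
$$\mathcal E_V(\mu):=\frac1L\cdot W_2^2(\gamma,\mu)+V(\mu),$$
and let $Q_V:=P_{\eta_\delta}\nabla\varphi_{\mu_V}$. The *smoothed quadratically regularized median* of a profile is
$$\mathrm{SQrWm}^{\boldsymbol\lambda}_\delta(\boldsymbol\nu):=(Q_{\mathcal J_1})_\sharp\gamma .$$

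A minimizer exists by compactness, and we shall see that it is unique. For $V=\mathcal J_1$, it is the aggregator QrWm with anchor $\gamma$, constrained to $B$.

**Theorem 3.2** (Accuracy and Lipschitz resilience). *Let $V,V'$ be admissible, and suppose that $V-V'$ is $\kappa$-Lipschitz for $W_1$. Then for every $q\in[1,2]$,*
$$V\big((Q_V)_\sharp\gamma\big)\le\min V+\delta\qquad\text{and}\qquad\|Q_V-Q_{V'}\|_{L^q(\gamma)}\le4\kappa\, d\,\delta^{1/q-2}.\tag{3.1}$$
*In particular, $\mathrm{SQrWm}_\delta$ is $\delta$-accurate for the $W_1$-median and $8d\,\delta^{1/q-2}$-Lipschitz resilient in $W_q$.*

The proof rests on three intermediate results. The first describes the effect of smoothing, and its item (b) uses the rotation argument of Maurey and Pisier [Pis86].

**Lemma 3.3** (Smoothing convex potentials). *For $\varphi\in\mathcal C$ and $\eta\in(0,1]$, set $\varphi^\eta:=P_\eta\varphi/\cos\eta$. The following hold.*

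*(a) The function $\varphi^\eta\in\mathcal C$ is smooth, with $\nabla\varphi^\eta=P_\eta\nabla\varphi$ and $\nabla^2\varphi^\eta\le\sqrt d\cot\eta\cdot\mathrm{Id}$.*

*(b) One has $\|\nabla\varphi^\eta-\nabla\varphi\|_{L^1(\gamma)}\le\eta\sqrt d$.*

*(c) For $\varphi_0,\varphi_1\in\mathcal C$, one has $\mathcal D(\varphi_0^\eta,\varphi_1^\eta)\le\mathcal D(\varphi_0,\varphi_1)/\cos\eta$.*

*Proof.* Let $\xi\sim\gamma$ and $Z:=x\cos\eta+\xi\sin\eta$. In (a), only the Hessian bound needs proof. For a unit vector $e$, differentiating the Gaussian kernel gives
$$\langle\nabla^2\varphi^\eta(x)e,e\rangle=d\cot\eta\cdot\mathbb E\big[\langle\xi,e\rangle\langle\nabla\varphi(Z),e\rangle\big]\le\sqrt d\cot\eta .$$

For (b), suppose first that $\varphi$ is smooth with bounded Hessian. Let $X\sim\gamma$ be independent of $\xi$, and set $X_s:=X\cos s+\xi\sin s$. For each $s$, the vectors $X_s$ and $\dot X_s$ are independent with law $\gamma$. A positive semidefinite matrix $A$ satisfies $\mathbb E\|A\xi\|\le(\operatorname{tr}(A^2)/d)^{1/2}\le\operatorname{tr}(A)/\sqrt d$. Hence, by Jensen's inequality and (2.1),
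$$\|\nabla\varphi^\eta-\nabla\varphi\|_{L^1(\gamma)}\le\int_0^\eta\mathbb E\|\nabla^2\varphi(X_s)\dot X_s\|\,\mathrm ds\le\frac\eta{\sqrt d}\int\Delta\varphi\,\mathrm d\gamma\le\eta\sqrt d .$$
For general $\varphi$, apply this to $\varphi^\tau$ and let $\tau\to0$.

For (c), observe that for all $x,h\in\mathbb R^d$,
$$\varphi_0^\eta(x)+\langle\nabla\varphi_1^\eta(x),h\rangle-\varphi_0^\eta(x+h)=\frac{\mathbb E\big[\varphi_0(Z)+\langle\nabla\varphi_1(Z),h\cos\eta\rangle-\varphi_0(Z+h\cos\eta)\big]}{\cos\eta}.$$
By (2.2), the numerator is at most $\mathbb E\,G_{\varphi_0}(Z,\nabla\varphi_1(Z))$. We take the supremum over $h$ and integrate against $\gamma$. ∎

**Proposition 3.4** (Two coercivity estimates). *For $\varphi_0,\varphi_1\in\mathcal C$ and $\eta\in(0,1]$,*
$$\|\nabla\varphi_0-\nabla\varphi_1\|^2_{L^1(\gamma)}\le d\cdot\mathcal S(\varphi_0,\varphi_1),\tag{3.2}$$
$$\|P_\eta\nabla\varphi_0-P_\eta\nabla\varphi_1\|^2_{L^2(\gamma)}\le\frac{\sqrt d}{\sin\eta}\cdot\mathcal S(\varphi_0,\varphi_1).\tag{3.3}$$

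*Proof.* Let $M:=\sqrt d\cot\eta$. If $\nabla^2f\le M\cdot\mathrm{Id}$, the choice $h=(y-\nabla f(x))/M$ in (2.2) yields $G_f(x,y)\ge\|y-\nabla f(x)\|^2/(2M)$. By Lemma 3.3(a), the left-hand side of (3.3) is thus at most $M\cdot\mathcal S(\varphi_0^\eta,\varphi_1^\eta)$. Item (c) then gives (3.3).

To prove (3.2), fix $\tau>0$ and set $f_i:=\varphi_i^\eta+\frac\tau2\|\cdot\|^2$ for $i=0,1$. The common quadratic term subtracts $\frac\tau2\|h\|^2$ inside the supremum in (2.2), so
$$\mathcal S(f_0,f_1)\le\mathcal S(\varphi_0^\eta,\varphi_1^\eta)\le\mathcal S(\varphi_0,\varphi_1)/\cos\eta.\tag{3.4}$$
Let $g:=f_1^*-f_0^*$ and $f_t:=(f_0^*+tg)^*$ for $t\in[0,1]$. The functions $f_t$ are smooth, with Hessians between $\tau\cdot\mathrm{Id}$ and $(M+\tau)\cdot\mathrm{Id}$. For fixed $x$, the point $y_t:=\nabla f_t(x)$ solves
$$(1-t)\nabla f_0^*(y_t)+t\nabla f_1^*(y_t)=x.\tag{3.5}$$
Differentiating in $t$ gives $\dot y_t=-A_t\nabla g(y_t)$, where $A_t:=\nabla^2f_t(x)$. Therefore
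$$\|\dot y_t\|^2\le\operatorname{tr}(A_t)\,\langle A_t\nabla g(y_t),\nabla g(y_t)\rangle=-\Delta f_t(x)\,\frac{\mathrm d}{\mathrm dt}g(y_t).$$
Since $f_i^*(y_i)=\langle x,y_i\rangle-f_i(x)$, we also have $g(y_0)-g(y_1)=G_{f_0}(x,y_1)+G_{f_1}(x,y_0)$. The Cauchy–Schwarz inequality in $(t,x)$ now yields
$$\|\nabla\varphi_0^\eta-\nabla\varphi_1^\eta\|_{L^1(\gamma)}^2\le\mathcal S(f_0,f_1)\int_0^1\!\!\int\Delta f_t\,\mathrm d\gamma\,\mathrm dt .$$

It remains to bound the last integral. The points $x_i:=\nabla f_i^*(y_t)$ satisfy $y_t-\tau x_i=\nabla\varphi_i^\eta(x_i)\in B$, so that $y_t-\tau x\in B$ by (3.5). Then (2.1) gives $\int\Delta f_t\,\mathrm d\gamma\le d(1+\tau)$. We conclude by using (3.4) and letting $\tau\to0$ and $\eta\to0$. ∎

The next result takes the place of the generalized uniform convexity assumed in the resilience criterion of [BTZ26].

**Proposition 3.5** (Growth of the regularized objective). *If $V$ is admissible and $\mu_0$ minimizes $\mathcal E_V$, then for every $\mu_1\in\mathcal P(B)$,*
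$$\frac2L\cdot\mathcal D(\varphi_{\mu_0},\varphi_{\mu_1})\le\mathcal E_V(\mu_1)-\mathcal E_V(\mu_0).$$

*Proof.* Let $\mu_t:=(1-t)\mu_0+t\mu_1$, $\varphi_t:=\varphi_{\mu_t}$ and $m(t):=\int\langle x,\nabla\varphi_t(x)\rangle\,\mathrm d\gamma$. Then
$$W_2^2(\gamma,\mu_t)=1+\int\|y\|^2\,\mathrm d\mu_t-2m(t),\qquad\mathcal D(\varphi_t,\varphi_s)=\int\varphi_t\,\mathrm d\gamma+\int\varphi_t^*\,\mathrm d\mu_s-m(s).$$
The last integral is well defined because $\varphi_t^*\ge-\varphi_t(0)=0$. As $\mathcal D(\varphi_t,\varphi_t)=0$, we obtain for $t\in(0,1)$
$$(1-t)\mathcal D(\varphi_t,\varphi_0)+t\,\mathcal D(\varphi_t,\varphi_1)=m(t)-(1-t)m(0)-t\,m(1).$$
We drop the first term, then use the flat convexity of $V$ and the minimality of $\mu_0$, to get
$$\frac{2t}L\,\mathcal D(\varphi_t,\varphi_1)\le(1-t)\mathcal E_V(\mu_0)+t\,\mathcal E_V(\mu_1)-\mathcal E_V(\mu_t)\le t\big(\mathcal E_V(\mu_1)-\mathcal E_V(\mu_0)\big).$$
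Divide by $t$ and let $t\to0$, so that $\varphi_t\to\varphi_0$ pointwise. By (2.2), $G_f(x,y)$ is lower semicontinuous under pointwise convergence of $f$, and Fatou's lemma concludes. ∎

*Proof of Theorem 3.2.* Let $\mu,\mu'$ be any minimizers of $\mathcal E_V,\mathcal E_{V'}$, and write $\mathcal S:=\mathcal S(\varphi_\mu,\varphi_{\mu'})$. Adding the two inequalities given by Proposition 3.5 and using (3.2), we find
$$\frac2L\,\mathcal S\le(V-V')(\mu')-(V-V')(\mu)\le\kappa\,W_1(\mu,\mu')\le\kappa\sqrt{d\,\mathcal S}.$$
Thus $\mathcal S$ is finite and $\mathcal S\le4\kappa^2d/\delta^2$. Taking $V=V'$ and $\kappa=0$ proves uniqueness of the minimizer, by (3.2). Since $\sin\eta_\delta\ge\delta/(4\sqrt d)$, Proposition 3.4 gives
$$\|Q_V-Q_{V'}\|_{L^1(\gamma)}\le2\kappa\,d\,\delta^{-1},\qquad\|Q_V-Q_{V'}\|_{L^2(\gamma)}\le4\kappa\,d\,\delta^{-3/2}.$$
The second part of (3.1) follows from $\|f\|_{L^q}\le\|f\|_{L^1}^{2/q-1}\|f\|_{L^2}^{2-2/q}$.

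The product coupling shows that $W_2^2(\gamma,\cdot)\le2$ on $\mathcal P(B)$, whence $V(\mu_V)\le\min V+\delta/2$. Moreover $W_1(\mu_V,(Q_V)_\sharp\gamma)\le\delta/2$ by Lemma 3.3(b), which proves the first part. Finally, the objectives $\mathcal J_1$ of two profiles with mismatch $\varepsilon$ differ by a $2\varepsilon$-Lipschitz functional. ∎

**Remark 3.6** (Unbounded inputs). The objective $\mathcal J_1$ is admissible for all inputs in $\mathcal P_1(\mathbb R^d)$. The resilience bound therefore also holds against corrupted inputs located anywhere in $\mathbb R^d$.

Stronger metrics can be reached by combining bagging [Bre96] with the replace-one argument of [BE02].

**Corollary 3.7** (Resilience in $W_\infty$). *There is a universal $C$ such that $\mathrm R_\infty(d,\delta)\le C\,d^2\delta^{-5}$ for all $\delta\in(0,1]$.*

*Proof.* Let $m:=\lceil64d^2\delta^{-5}\rceil$, and draw independent indices $I_1,\dots,I_m$ with law $\boldsymbol\lambda$. Let $Q_I$ be the map associated with $V_I:=\frac1m\sum_jW_1(\nu_{I_j},\cdot)$. The aggregator returns $\bar Q_\sharp\gamma$, where $\bar Q:=\mathbb E\,Q_I$. Modifying inputs of total weight $\varepsilon$ affects $Q_I$ with probability at most $m\varepsilon$, so it moves $\bar Q$ by at most $2m\varepsilon$ in the uniform norm.

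For accuracy, let $I^{j}$ be obtained by redrawing $I_j$, and write $\hat\mu_I:=(Q_I)_\sharp\gamma$. Since $I_j$ is independent of $I^j$, Theorem 3.2 gives
$$\mathbb E\,\mathcal J_1(\hat\mu_I)=\frac1m\sum_j\mathbb E\,W_1(\nu_{I_j},\hat\mu_{I^j})\le\mathbb E\,V_I(\hat\mu_I)+\frac{8d}{\delta m}\le\min\mathcal J_1+2\delta .$$
The Doob martingale of $Q_I$ has orthogonal increments, each of $L^2(\gamma)$-norm at most $8d\delta^{-3/2}/m$. Hence $\mathbb E\|Q_I-\bar Q\|_{L^2(\gamma)}^2\le\delta^2$, and the aggregator is $3\delta$-accurate. It remains to replace $\delta$ by $\delta/3$. ∎

## 4 Optimality among all aggregators

In this section, we show that no rule improves on Theorem 3.2 by more than a universal factor.

**Theorem 4.1** (Price of resilience for $W_1$-medians). *There are universal constants $c,\delta_0>0$ such that for all $d\ge2$, $\delta\in(0,\delta_0]$ and $q\in[1,\infty]$,*
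$$\mathrm R_q(d,\delta)\ge c\cdot d\,\delta^{1/q-2}.$$

The proof uses three heavy inputs, whose medians encode the couplings of two random strings of $\lfloor d/2\rfloor$ bits. For each bit, a coalition with weight of order $\delta/d$ decides whether the two strings should agree. When a coalition changes its vote, a fixed amount of mass must travel between separated sites. Accuracy allows only a mass of order $\delta$ to be in transit at once, which produces the additional factor $\delta^{1/q-1}$.

Let $k:=\lfloor d/2\rfloor\geq d/3$. The unit sphere of $\mathbb R^k$ contains $2^k$ points at mutual distances at least $1/4$. This is clear for $k=1$. For $k\ge2$, a maximal $1/4$-separated subset of the unit ball of $\mathbb R^{k-1}$ has at least $4^{k-1}\ge2^k$ points by comparison of volumes, and can be lifted to a hemisphere. We place two such families $(e_a)$ and $(e_b')$, indexed by $\{0,1\}^k$, in orthogonal subspaces of $\mathbb R^d$. Denoting by $\alpha$ and $\beta$ the uniform measures on them, and by $o$ the Dirac mass at the origin, we set
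$$\mathcal H(\mu):=\tfrac13\big(W_1(o,\mu)+W_1(\alpha,\mu)+W_1(\beta,\mu)\big).$$

The function $h_{ab}(y):=\frac13(\|y\|+\|y-e_a\|+\|y-e_b'\|)$ attains its minimum $h_*$ only at the Fermat point
$$z_{ab}:=t\,(e_a+e_b'),\qquad t:=(3-\sqrt3)/6 .$$
We shall use the universal constants
$$\ell:=\|z_{ab}-e_a\|=\|z_{ab}-e'_b\|=\sqrt{2/3},\qquad g:=\sqrt{\ell^2+t/16}-\ell,\qquad r:=g/48 .$$
Note that $g<1/100$, and that distinct sites $z_{ab}$ are at distance at least $t/4\ge3r$.

**Lemma 4.2** (A family of medians indexed by couplings). *If $a$ and $b$ are random strings, each uniform on $\{0,1\}^k$, then $\mathcal H(\mathrm{Law}(z_{ab}))=h_*$. Conversely, for every $\mu\in\mathcal P(B)$ there are such strings and a random point $Y\sim\mu$ for which*
$$\mathcal H(\mu)\ge h_*+c_0\cdot\mathbb P\big(\|Y-z_{ab}\|>r\big),$$
*where $c_0>0$ is universal.*

*Proof.* Gluing optimal plans from $\mu$ to $\alpha$ and to $\beta$ gives a triple $(Y,a,b)$ with $\mathcal H(\mu)=\mathbb E\,h_{ab}(Y)$. Both $h_{ab}(y)$ and $\|y-z_{ab}\|$ depend only on the coordinates of $y$ along $e_a,e'_b$ and on its distance to their span. By compactness in dimension three, there is a universal $c_0>0$ such that $h_{ab}(y)\ge h_*+c_0$ whenever $y\in B$ and $\|y-z_{ab}\|\ge r$. This proves the second claim. The first follows by sending $z_{ab}$ to $0$, $e_a$ and $e'_b$. ∎

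For $j\in\{1,\dots,k\}$ and $u\in\{0,1\}$, let $\sigma_{j,u}$ be the uniform measure on the $2^k$ points of
$$A_{j,u}:=\{e_a\mid a_j=1\}\cup\{e'_b\mid b_j=u\}.$$

**Lemma 4.3** (Inputs voting on one bit). *For each $s\in\{0,1\}^k$, there is $\bar\mu_s\in\mathcal P(B)$ with $\mathcal H(\bar\mu_s)=h_*$ and $W_1(\sigma_{j,s_j},\bar\mu_s)\le\ell$ for all $j$. Moreover,*
$$\mathrm{dist}(z_{ab},A_{j,u})\ge\ell+g\cdot\mathbf 1\{a_j=0,\ b_j\ne u\}.\tag{4.1}$$

*Proof.* Let $a$ be uniform, let $b:=a+s$ modulo $2$, and let $\bar\mu_s$ be the law of $z_{ab}$. Lemma 4.2 gives $\mathcal H(\bar\mu_s)=h_*$. Send $z_{ab}$ to $e_a$ if $a_j=1$, and to $e'_b$ otherwise. This is a bijection from the support of $\bar\mu_s$ onto $A_{j,s_j}$, which moves every point by $\ell$.

Estimate (4.1) follows from the identity $\|z_{ab}-e_{a'}\|^2=\ell^2+t\|e_a-e_{a'}\|^2$ and its analogue for $e'_{b'}$. ∎

*Proof of Theorem 4.1.* Set $\theta:=48\delta/g$ and $\zeta:=6\theta/c_0$. Both are universal multiples of $\delta$, and we choose $\delta_0$ so that $\theta\le1/2$ and $\zeta\le g/96$. Let $\mathrm F$ be $\delta$-accurate for the $W_1$-median and $K$-Lipschitz resilient in $W_q$.

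Fix $N\geq1$. We consider profiles in which $o,\alpha,\beta$ each have weight $(1-\theta)/3$. The remaining inputs form $k$ coalitions of $N$ members, each member having weight $\theta/(kN)$.

*Step 1: outputs stay near the sites.* Whatever the members report, $\min\mathcal J_1\le(1-\theta)h_*+2\theta$. The output $\mu$ thus satisfies $\mathcal H(\mu)-h_*\le(2\theta+\delta)/(1-\theta)\le6\theta$, and the triple of Lemma 4.2 obeys
$$\mathbb P\big(\|Y-z_{ab}\|>r\big)\le\zeta.\tag{4.2}$$

*Step 2: most votes are followed.* For $s\in\{0,1\}^k$, let $\mu^s$ be the output when all members of the $j$-th coalition report $\sigma_{j,s_j}$, for every $j$. Fix a triple $(Y,a,b)$ for $\mu^s$, and set $\pi_j(s):=\mathbb P(a_j=0,\ b_j\ne s_j)$. Comparing $\mu^s$ with $\bar\mu_s$ and using $\mathcal H(\mu^s)\ge h_*$, we get
$$\frac1k\sum_{j}W_1(\sigma_{j,s_j},\mu^s)\le\ell+\frac\delta\theta .$$
On the other hand, (4.1) and (4.2) imply
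$$W_1(\sigma_{j,s_j},\mu^s)\ge\mathbb E\,\mathrm{dist}(Y,A_{j,s_j})\ge\ell+g\,\pi_j(s)-r-2\zeta .$$
Each of $\delta/\theta$, $r$ and $2\zeta$ is at most $g/48$. Hence $\frac1k\sum_j\pi_j(s)\le1/16$ for every $s$.

*Step 3: one coalition is pivotal.* We average over the edges of the hypercube, as in Assouad's method [Ass83]. This yields an index $j$ and strings $s,s'$ differing only at $j$, with $s_j=0$, $s_j'=1$ and $\pi_j(s)+\pi_j(s')\le1/8$. Let $Z_j:=\{z_{ab}\mid a_j=b_j=0\}$ and
$$v(y):=\min\big\{1,\ (2-\mathrm{dist}(y,Z_j)/r)_+\big\}.$$
This function is $(1/r)$-Lipschitz, and equals $\mathbf 1\{a_j=b_j=0\}$ on the closed $r$-ball around each $z_{ab}$. Since $\mathbb P(a_j=0)=1/2$, estimate (4.2) gives
$$\int v\,\mathrm d\mu^s-\int v\,\mathrm d\mu^{s'}\ge\Big(\frac12-\pi_j(s)-\zeta\Big)-\big(\pi_j(s')+\zeta\big)\ge\frac14.\tag{4.3}$$
Thus $W_1(\mu^s,\mu^{s'})\ge r/4$, while the mismatch is $\theta/k$. This gives $K\ge rk/(4\theta)$ and settles the case $q=1$.

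*Step 4: the mass crosses a bottleneck.* Let $1<q<\infty$, and switch the members of coalition $j$ from $\sigma_{j,0}$ to $\sigma_{j,1}$ one at a time. By (4.3), two consecutive outputs $\mu,\mu'$ satisfy
$$\int v\,\mathrm d(\mu-\mu')\ge\frac1{4N},\qquad w:=W_q(\mu,\mu')\le\frac{K\theta}{kN}.$$
Let $(Y,Y')$ be a $W_q$-optimal coupling of $\mu$ and $\mu'$. By (4.2), both points lie within distance $r$ of a site, except on an event of probability at most $2\zeta$. Outside that event, $v(Y)\ne v(Y')$ forces $\|Y-Y'\|\ge r$. Markov's and Hölder's inequalities therefore yield
$$\frac1{4N}\le\mathbb E|v(Y)-v(Y')|\le\Big(\frac wr\Big)^q+(2\zeta)^{1-1/q}\,\frac wr .$$
Multiplying by $N$ and letting $N\to\infty$, we obtain
$$K\ge\frac{rk}{4\theta}\,(2\zeta)^{1/q-1}\ge c\cdot d\,\delta^{1/q-2},$$
with $c$ independent of $q$. The case $q=\infty$ follows from $W_q\le W_\infty$ by letting $q\to\infty$. ∎

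**Remark 4.4** (On the dependence on the dimension). Estimate (4.3) uses accuracy alone. Every $\delta$-accurate aggregator can thus be moved a universal distance by a coalition of weight $O(\delta/d)$. No modulus of resilience, Hölder or otherwise, can be uniform in the dimension.

## 5 Resilient approximation of $W_p$-medians

In this section, we turn to the case $p>1$, in which the median objective is no longer flatly convex. Here no choice of regularization can reconcile resilience with arbitrary accuracy.

**Theorem 5.1** (Accuracy threshold for $W_p$-medians). *There is a universal $c_1>0$ such that the following hold for all $d\ge2$ and $p\in(1,\infty)$.*

*(a) Let $\mathrm F$ be $\delta$-accurate for the $W_p$-median, with $0<\delta\le c_1(1-1/p)$. For every $\varepsilon>0$, there is a profile in which changing one input of weight at most $\varepsilon$ moves the output by at least $1/8$ in $W_1$. In particular, $\mathrm F$ is not resilient.*

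*(b) For every $\delta>0$, there is an aggregator which is Lipschitz resilient in $W_2$, with constant $C_{p,\delta}\cdot d$, and whose output $\mu$ always satisfies*
$$\mathcal J_p(\mu)\le4^{1-1/p}\min\mathcal J_p+\delta .$$

Since $\min\mathcal J_p\le1$ and $4^{1-1/p}-1\le3(1-1/p)$, the infimum of the additive errors of resilient aggregators lies between $c_1(1-1/p)$ and $3(1-1/p)$.

Symmetric two-point measures are known to make exact barycenters discontinuous in the inputs [CDM24, Section 1.2.3]. We use three of them to place a barrier between approximate medians. Let $x_1,x_2,x_3$ be coplanar unit vectors at mutual angles of $120^\circ$, and set
$$\nu_i:=\tfrac12(\delta_{x_i}+\delta_{-x_i}),\qquad\rho_i(y):=\mathrm{dist}(y,\{\pm x_i\}),\qquad u:=\rho_1-\rho_2 .$$
Then $W_p(\nu_i,\nu_j)=1$ for $i\ne j$. For $\mu\in\mathcal P(B)$, we write
$$\bar u(\mu):=\int u\,\mathrm d\mu,\qquad\Sigma(\mu):=\sum_{i=1}^3W_p(\nu_i,\mu)-2.$$

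**Lemma 5.2** (A barrier between medians). *One has $\rho_1+\rho_2+\rho_3\ge2$. Moreover, there is a universal $c_2\in(0,1/512]$ such that $\Sigma(\mu)\ge c_2(1-1/p)$ whenever $\bar u(\mu)\in[3/8,5/8]$.*

*Proof.* A triangle $(\pm x_1,\pm x_2,\pm x_3)$ is either equilateral with side $\sqrt3$, or has sides $1,1,\sqrt3$. In the first case, the sum of the distances to its vertices is at least $3$. In the second, it is at least $2$, with equality only at the vertex of angle $120^\circ$. Hence $e:=\rho_1+\rho_2+\rho_3-2$ is nonnegative and vanishes only at the points $\pm x_i$, where $u\in\{-1,0,1\}$. By compactness, which again reduces to dimension three, there is a universal $C_0>0$ such that
$$|u-\tfrac12|\ge\tfrac38-C_0\,e\quad\text{on }B.\tag{5.1}$$

Next, let $f\ge0$ satisfy $\int f\,\mathrm d\mu=1$. Jensen's inequality for the measure $f\mu$, followed by Pinsker's inequality, gives
$$\|f\|_{L^p(\mu)}\ge\exp\Big(\big(1-\tfrac1p\big)\int f\log f\,\mathrm d\mu\Big)\ge1+\tfrac12\big(1-\tfrac1p\big)\|f-1\|^2_{L^1(\mu)} .$$
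Write $\bar\rho_i:=\int\rho_i\,\mathrm d\mu\le2$ and $m_i:=\|\rho_i-\bar\rho_i\|_{L^1(\mu)}$. Taking $f=\rho_i/\bar\rho_i$, we obtain
$$W_p(\nu_i,\mu)\ge\|\rho_i\|_{L^p(\mu)}\ge\bar\rho_i+\tfrac14\big(1-\tfrac1p\big)m_i^2,$$
which also holds when $\bar\rho_i=0$.

Now let $\bar e:=\int e\,\mathrm d\mu$, and suppose that $|\bar u(\mu)-1/2|\le1/8$. Then (5.1) yields $m_1+m_2\ge\|u-\bar u(\mu)\|_{L^1(\mu)}\ge\frac14-C_0\bar e$, so that
$$\Sigma(\mu)\ge\bar e+\frac18\Big(1-\frac1p\Big)\Big(\frac14-C_0\bar e\Big)_+^2\ge\min\Big\{\frac1{8C_0},\frac1{512}\Big\}\Big(1-\frac1p\Big).\qquad∎$$

*Proof of Theorem 5.1.* For (a), take $c_1:=c_2/4$. When $\nu_1,\nu_2,\nu_3$ carry total weights $\frac13+s,\frac13-s,\frac13$, one of $\nu_1,\nu_2$ has objective value $\frac23-|s|$. The triangle inequality and the bound $\sum_i\rho_i\geq2$ give, respectively,
$$\mathcal J_p(\mu)\ge\tfrac23-|s|+\tfrac13\Sigma(\mu)\qquad\text{and}\qquad\mathcal J_p(\mu)\ge\tfrac23+s\,\bar u(\mu).\tag{5.2}$$
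By the first inequality, the output has $\Sigma\le3\delta<c_2(1-1/p)$, hence $\bar u\notin[3/8,5/8]$. By the second, it has $\bar u\le-3/4$ when $s=4\delta$, and $\bar u\ge3/4$ when $s=-4\delta$.

Give weight $\frac13-4\delta$ to each of $\nu_1,\nu_2$ and weight $\frac13$ to $\nu_3$. Add $N$ inputs of weight $8\delta/N\le\varepsilon$, and switch them from $\nu_1$ to $\nu_2$ one at a time. At some switch, $\bar u$ jumps across $[3/8,5/8]$. As $u$ is $2$-Lipschitz, the output then moves by at least $1/8$ in $W_1$.

For (b), we use a Weiszfeld-type reweighting computed from the distances between inputs. Fix $\tau\in(0,1]$, and set
$$a_i:=\tau+\mathcal J_p(\nu_i),\qquad U(\mu):=\sum_i\lambda_i\,a_i^{1-p}\,W_p^p(\nu_i,\mu),\qquad\Lambda:=p(2/\tau)^{p-1}.$$
The functional $U/\Lambda$ is admissible. A mismatch $\varepsilon$ changes $a_i$ by at most $2\varepsilon$ for each unmodified input. It therefore changes $U/\Lambda$ by a functional with Lipschitz constant at most $2\varepsilon+2(p-1)\varepsilon/\tau$. Applying Theorem 3.2 to $U/\Lambda$ with accuracy $\tau/\Lambda$, we obtain an aggregator which is $C_{p,\tau}\,d$-Lipschitz resilient in $W_2$ and whose output satisfies $U(\mu)\le\min U+\tau$.

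Let $\mu^\star$ be a $W_p$-median, and put $m:=\mathcal J_p(\mu^\star)\le1$ and $r_i:=W_p(\nu_i,\mu^\star)$. We have $|\mathcal J_p(\nu_i)-r_i|\le m\le\mathcal J_p(\nu_i)$. It follows that $\sum_i\lambda_ia_i\le2m+\tau$ and $r_i\le2a_i$, whence $U(\mu^\star)\le2^{p-1}m$. By Hölder's inequality,
$$\mathcal J_p(\mu)\le\Big(\sum_i\lambda_ia_i\Big)^{1-1/p}U(\mu)^{1/p}\le(2m+\tau)^{1-1/p}(2^{p-1}m+\tau)^{1/p}.$$
As $\tau\to0$, the right-hand side tends to $4^{1-1/p}m$ uniformly in $m\in[0,1]$. It suffices to choose $\tau$ small in terms of $p$ and $\delta$. ∎

**Remark 5.3** (On linearizing the $W_2$-median). The linearization in [BTZ26] is motivated by the lack of convexity of $W_2$. Theorem 5.1 shows that some such departure from the true objective is unavoidable. For an anchor $\nu_0\in\mathcal P(B)$, the minimizers of $\frac1LW_2^2(\nu_0,\cdot)+\mathcal J_2$ over $\mathcal P(B)$ are $(4/L)$-accurate, so no selection of them is resilient once $L\ge8/c_1$. Conversely, QrLWm is resilient. Its worst-case error for the $W_2$-median is therefore at least $c_1/2$, whatever the anchor and the regularization parameter.

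**Remark 5.4** (On the remaining gaps). For $q>2$, our results only place $\mathrm R_q(d,\delta)$ between $c\,d\,\delta^{1/q-2}$ and $C\,d^2\delta^{-5}$. We also do not know the best multiplicative factor in Theorem 5.1(b).
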